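# Limits of Change Point Detection for Time Series of Graphs with Unknown Noise Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose one Gaussian measurement is taken at each of the $p$ nodes of a connected graph, at a fixed number of time points. The noise is iid across nodes, but its covariance over time is unknown. This paper asks how small a single change in the mean can be, in squared size per node relative to the noise, and still be detected. The jump is assumed constant on at most $d$ connected clusters, with $2\le d\le\sqrt p$. If the covariance is known, order $p^{-1/2}$ always suffices. If not, the exponent depends on the graph. The detection boundary has order $p^{-1/2}$ on the four-neighbor grid but $p^{-1/4}$ on the eight-neighbor grid, and $p^{-1/4}$ is the worst case for planar graphs of bounded degree. For a large fixed maximum degree $\Delta$, the worst case lies between $p^{-1/k_1}$ and $p^{-1/k_2}$, where $k_1$ and $k_2$ both have order $\min\{d,\log\Delta\}$. For fixed $d$, the least degree at which connectivity can be worthless is $e^{(2+o(1))d}$. If the clusters may instead be rearranged arbitrarily at the change point, then for bounded signal and noise levels and sufficiently many clusters, $\log\Delta$ is replaced by a quantity between two powers of $\Delta$.**

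***Index Terms*—connected clusters, Gauss quadrature, limited independence, minimax testing, moment matching**

## I. Introduction

Imagine that weekly incident rates are recorded for the districts of a city, and that from some week on they depart from their earlier values. Either the underlying rates have changed, or the measurements have acquired a new source of error. The second explanation can imitate the first exactly, unless something is known about the spatial form of a real change. A natural assumption is that a real change is shared by groups of adjacent districts. This paper studies how much that assumption is worth.

Our starting point is the model of Xu and Lee [1], in which the signal is constant on connected clusters between change points. They prove that a minimum description length (MDL) criterion is consistent when the graph is fixed, the noise is iid, and the number of replicates grows. They propose interval-dependent noise levels and correlated noise as extensions, and expect the main difficulty to be computational. We show that without replicates these extensions also meet a statistical barrier, which no criterion can avoid.

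The formal setting is as follows. Let $G$ be a connected graph with $p$ nodes and edge set $E$, and fix $T\ge2$. We observe

$$X_{t,i}=\beta_{t,i}+e_{t,i},\qquad 1\le t\le T,\quad 1\le i\le p,$$

where the vectors $(e_{1,i},\dots,e_{T,i})$ are iid $\mathcal N(0,\Sigma)$ and $\Sigma$ is an unknown positive definite matrix. For $2\le\tau\le T$, let $Y^\tau_i$ be the average of $X_{t,i}$ over $t\ge\tau$ minus its average over $t<\tau$. Write $\sigma_\tau^2$ for its variance.

Call a vector *$d$-clustered* if the nodes can be partitioned into at most $d$ connected sets on each of which it is constant. We test

$$H_0:\ \beta_1=\dots=\beta_T$$

against the alternative that, for some $\tau$ and some $d$-clustered $\theta$,

$$H_1:\ \beta_t=\beta_1+\theta\,1\{t\ge\tau\},\qquad \|\theta\|^2\ge\rho\,p\,\sigma_\tau^2. \tag{1}$$

The baseline $\beta_1$ is arbitrary. Thus (1) covers both the splitting of a cluster and a change in the values of existing clusters. The *detection boundary* $\rho^*(G,d)$ is the infimum of those $\rho$ for which some test has worst-case type I and type II error probabilities summing to at most $1/2$.

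If $\Sigma$ is known, a chi-square test detects changes with $\rho$ of order $p^{-1/2}$ on every graph. If $\Sigma$ is unknown and $\theta$ is unrestricted, no $\rho$ suffices, because a jump with iid Gaussian entries is just more noise. We show that connected clusters restore detectability at a polynomial rate whose exponent depends on the graph. On graphs of bounded degree this exponent stays bounded away from zero even with $\sqrt p$ clusters.

Several related problems have been studied. Minimax rates for high-dimensional changes are given in [2], [3], and tests that allow weak temporal dependence in a long series are developed in, e.g., [4]. Detection and recovery of clusters in graphs are treated in [5], [6], [7]. In those three papers the difficulty is not the confounding of signal with noise. The variance estimators of [8] exploit small total variation, whereas our clusters may have boundaries of length proportional to $p$.

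The closest earlier results involve no graph. Carpentier and Verzelen [9] show that with unknown variance, detecting a vector with a small constant fraction of nonzero entries requires squared norm of order $p^{3/4}$. Wu and Yang [10] show that the variance of a $d$-component Gaussian location mixture is estimable at the optimal rate $p^{-1/(2d)}$. We borrow their use of Gauss quadrature and moment matching, and the rate we obtain for the complete graph is a testing version of theirs. What is new here is the effect of connectivity, which rules out the iid priors used in those papers. Our replacements are related to the work of Benjamini, Gurel-Gurevich and Peled [11] on percolation under limited independence.

## II. Methodology

Throughout, $p$ is sufficiently large and logarithms are natural. The positive constants $c$ and $C$ may depend on $T$, on the degree bound, and on other fixed parameters of a statement. They never depend on $p$ or $G$, and they depend on $d$ only in Theorem 2. The symbols $Z,Z'$ denote independent standard normal variables or vectors.

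### A. Hiding a Change

For the lower bounds we construct a random $d$-clustered vector whose mixed moments of degree less than $k$ are those of white noise. A jump proportional to this vector is then confused with extra noise until $\rho$ reaches order $p^{-1/k}$.

These bounds need only simple noise. Under the alternative it is iid, as in [1]. Under the null it may gain a small equicorrelated component from time $\tau$ on. Any $\tau$ can be used, and for $\tau=T$ this is merely a change of noise level.

### B. Exposing a Change

For the upper bounds we use a *moment test*. Fix an integer $K$ and a few sets $F$ of ordered pairs of distinct nodes, usually just the edges. The moment statistics of a vector $y$ are

$$\frac1p\sum_i y_i^a\quad(a\le2K),\qquad \frac1p\sum_{(u,v)\in F}y_u^ay_v^b\quad(a+b\le K).$$

Their reference values are their expectations for $y\sim\mathcal N(0,I)$. The test rejects if, for some $\tau$, a statistic of $\sqrt p\,Y^\tau/\|Y^\tau\|$ differs from its reference value by more than $A/\sqrt p$, where $A$ is a large constant. The case $a=b=1$ is essentially Moran's statistic [12].

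The test has power because a $d$-clustered vector takes equal values at the two ends of at least $p-d$ edges. When the degree is bounded, this is incompatible with having many Gaussian moments.

### C. Theoretical Properties

Let $R(p,\Delta,d)$ be the maximum of $\rho^*(G,d)$ over connected graphs with $p$ nodes and maximum degree at most $\Delta$. All proofs are in the Appendix.

**Theorem 1.** *Let $2\le d\le\sqrt p$.*

1) *If a positive integer $s$ satisfies $3^s>(s+\frac12)\Delta$, then $R(p,\Delta,d)\le Cp^{-1/(2\min\{d,s\})}$.*
2) *If an integer $r$ satisfies $2\le r\le d$ and $\Delta\ge33r^{5/2}e^{2r}$, then $R(p,\Delta,d)\ge cp^{-1/(2r)}$.*

In particular, for $\log\Delta\le d\le\sqrt p$ we have $cp^{-1/k_1}\le R\le Cp^{-1/k_2}$, where as $\Delta\to\infty$

$$k_1=(1-o(1))\log\Delta,\qquad k_2=\Big(\frac{2}{\log3}+o(1)\Big)\log\Delta .$$

On a complete graph the connectivity requirement is empty. The next result locates the degree at which a sparse graph can be just as hard. Let $w_d$ be the smallest weight of the $d$-point Gauss quadrature for $\mathcal N(0,1)$.

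**Theorem 2.** *Fix $d\ge2$. On the complete graph, $\rho^*\asymp p^{-1/(2d)}$. Moreover:*

1) *If $\Delta\ge12d^2/w_d$, then $R(p,\Delta,d)\asymp p^{-1/(2d)}$.*
2) *If $\Delta<2/w_d$, then $R(p,\Delta,d)\le Cp^{-1/(2d-1)}$.*

*Both thresholds equal $e^{(2+o(1))d}$ as $d\to\infty$.*

## III. Grids and Planar Graphs

The examples in [1] are grids and maps. For such graphs we can give exact exponents.

**Theorem 3.** *Let $2\le d\le\sqrt p$.*

1) *On the $n\times n$ grid with four neighbors per node, where $p=n^2$, $\rho^*\asymp p^{-1/2}$.*
2) *On the same grid with eight neighbors per node, $\rho^*\asymp p^{-1/4}$.*
3) *On every planar graph of maximum degree at most $\Delta$, $\rho^*\le Cp^{-1/4}$. For every $p$ divisible by $4$, some planar graph of maximum degree $6$ has $\rho^*\ge cp^{-1/4}$.*

So an unknown covariance costs only a constant factor on the four-neighbor grid. Allowing clusters to connect through corners raises the cost to a factor of order $p^{1/4}$, even with two clusters.

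The four-neighbor grid is a borderline case, which counting edges does not settle. Our proof shows that a jump with white second moments would have to look locally like the corner percolation model studied in [13]. It then shows that such a pattern has either isolated nodes or long-range order.

## IV. Arbitrary Rearrangement of the Clusters

The difference of two $d$-clustered vectors can have many connected pieces. To cover this case, drop the condition that $\theta$ is clustered. Require instead, under both hypotheses, that every $\beta_t$ is $d$-clustered, that $|\beta_{t,i}|\le B$, and that $B^{-1}I\preceq\Sigma\preceq BI$, for a fixed $B\ge2$. Let $R^\dagger(p,\Delta,d)$ be the resulting worst-case detection boundary.

**Theorem 4.**

1) *If $d\le\sqrt p$, then $R^\dagger(p,\Delta,d)\le Cp^{-1/(2\Delta)}$.*
2) *If $r\ge3$ is odd, $d\ge2r^2$ and $\Delta\ge100r^{11/2}$, then $R^\dagger(p,\Delta,d)\ge cp^{-1/(2r)}$.*

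With enough clusters, the number of moments that can be hidden is therefore between order $\Delta^{2/11}$ and $2\Delta$, in place of order $\log\Delta$.

## V. Concluding Remarks

This paper gave limits on extending change point detection for clustered graph signals to noise with unknown temporal covariance. The lower bounds apply to every procedure, including any extension of the MDL criterion. The upper bounds are attained by tests that never search over partitions.

Several questions remain open. The constants $1$ and $2/\log3$ following Theorem 1 do not match, nor do the powers of $\Delta$ in Theorem 4. The planar example in Theorem 3 is a thin tube, and we do not know the exponent for a large square patch of the triangular lattice. We have also not tracked the dependence on $T$.

## Appendix

Let $h_j$ be the orthonormal Hermite polynomials. We use the identity $\mathbb Eh_j(\sqrt\delta y+\sqrt{1-\delta}Z)=\delta^{j/2}h_j(y)$ and Mehler's formula

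$$\sum_{j\ge0}\omega^jh_j(y)h_j(z)=\frac1{\sqrt{1-\omega^2}}\exp\frac{2\omega yz-\omega^2(y^2+z^2)}{2(1-\omega^2)}. \tag{2}$$

The Gauss quadrature law $\mu_r$ has the same moments as $Z$ in degrees less than $2r$. Its atoms are the zeros of $h_r$, which lie in $[-2\sqrt r,2\sqrt r]$, and an atom $z$ has mass $1/\sum_{j<r}h_j(z)^2$ [14]. Taking $y=z$ and $\omega=1-1/r$ in (2) gives

$$\mu_r(z)\ge e^{-1}r^{-1/2}e^{-z^2/2},\qquad\text{so}\qquad 1/w_r\le e\sqrt r\,e^{2r}. \tag{3}$$

### A. Lemma 1 and Its Proof

**Lemma 1.** *Suppose the moment test uses at most $D$ sets $F$, and each node lies in at most $D$ pairs of each set. For large $A$ its level is at most $1/4$. Suppose it accepts with probability at least $1/4$ when there is a jump $\theta\ne0$ at $\tau$. Put*

$$x=\frac{\sqrt p\,\theta}{\|\theta\|},\qquad\delta=\frac{\|\theta\|^2}{\|\theta\|^2+p\sigma_\tau^2}.$$

*Then for every polynomial $f$ of degree $j\le K$, in one or two variables respectively,*

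$$\Big|\frac1p\sum_if(x_i)-\mathbb Ef(Z)\Big|,\quad\Big|\frac1p\sum_{(u,v)\in F}\{f(x_u,x_v)-\mathbb Ef(Z,Z')\}\Big|\ \le\ \frac{C\|f\|}{\delta^{j/2}\sqrt p}, \tag{4}$$

*where $\|f\|$ is the Gaussian $L^2$ norm.*

*Proof:* Under $H_0$ we may rescale so that $Y=Y^\tau\sim\mathcal N(0,I)$. Every moment statistic of $Y$, including $\|Y\|^2/p$, has variance $O(1/p)$. The statistics are homogeneous, so Chebyshev's inequality gives the level.

Under the alternative, rescale so that $Y=\sqrt\delta x+\sqrt{1-\delta}Z$. Then $\|Y\|^2/p$ has mean $1$ and variance at most $2/p$. Hence there is an event $\Omega$ of probability at least $1/8$ on which the test accepts, $|\|Y\|^2/p-1|\le C/\sqrt p$, and $\sum_iZ_i^{2K}\le Cp$.

On $\Omega$, the statistics of $Y$ itself are within $C/\sqrt p$ of their reference values. In particular $\sum_iY_i^{2K}\le Cp$. Minkowski's inequality then gives the deterministic bound $\sum_i(\sqrt\delta x_i)^{2K}\le Cp$.

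Each summand of a statistic shares a node with at most $2D$ others. So all statistics of degree at most $K$ have variance $O(1/p)$, and some outcome in $\Omega$ has all of them within $C/\sqrt p$ of their means. Those means are therefore within $C/\sqrt p$ of the reference values.

Since $\mathbb Eh_a(Y_i)=\delta^{a/2}h_a(x_i)$, this proves (4) for $f=h_a$ and $f=h_a\otimes h_b$. Expanding $f$ in this basis finishes the proof. ∎

We often take $K=2k$ with $k$ even, and write $\eta=\delta^{-k/2}p^{-1/2}+p^{-1/4}$. By (4), $p^{-1}\sum_ix_i^{2k}\le C(1+\delta^{-k}p^{-1/2})$. The Cauchy–Schwarz inequality then gives

$$\frac1p\sum_{i\in S}(1+x_i^k)\le C\eta\qquad\text{whenever }|S|=O(\sqrt p). \tag{5}$$

To prove $\rho^*\le Cp^{-1/k}$, it suffices to show that $\eta\ge c$ in the situation of Lemma 1. Indeed this forces $\delta\le Cp^{-1/k}$, and $\|\theta\|^2/(p\sigma_\tau^2)=\delta/(1-\delta)$.

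### B. Lemma 2 and Its Proof

**Lemma 2.** *Let $\lambda_s=\mathbb Eh_s(\sqrt2Z)^2$, and fix $\lambda<\lambda_s$. If $G$ has maximum degree at most $\Delta$, $|E|\le\lambda p$ and $d\le\sqrt p$, then $\rho^*(G,d)\le Cp^{-1/(2s)}$. Moreover, $\lambda_2=9/2$ and $\lambda_s\ge3^s/(2s+1)$.*

*Proof:* Take $k=2s$ and $F=E$, oriented arbitrarily. Let $q(y,z)=h_s((y+z)/\sqrt2)^2$, so that $\mathbb Eq(Z,Z')=1$ and $\mathbb Eq(Z,Z)=\lambda_s$.

Choose a rooted spanning tree in each cluster. Every node other than a root has the same value as its parent. Since $q\ge0$,

$$\sum_{(u,v)\in E}q(x_u,x_v)\ \ge\sum_{i\text{ not a root}}q(x_i,x_i).$$

By (4) and (5), $\lambda\ge\lambda_s-C\eta$. Hence $\eta\ge c$.

To evaluate $\lambda_s$, use the generating function $\sum_jh_j(y)a^j/\sqrt{j!}=e^{ay-a^2/2}$ and the identity

$$\mathbb E\,e^{\sqrt2Z(a+b)-a^2/2-b^2/2}=e^{a^2/2+2ab+b^2/2}.$$

They show that $\lambda_s$ is the coefficient of $a^sb^s$ in $(a^2/2+2ab+b^2/2)^s$. This is the constant Fourier coefficient of $(2+\cos\varphi)^s$, and it equals $9/2$ for $s=2$. As this function is nonnegative, the constant coefficient is the largest of its $2s+1$ coefficients, which sum to $3^s$. ∎

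### C. Lemma 3 and Its Proof

We first describe the reduction behind the lower bounds. Fix $\tau$, and let $\zeta$ be the unit vector proportional to $(1\{t\ge\tau\})_{t\le T}$. Let $x$ be a random $d$-clustered vector with $\|x\|^2\ge p/2$ with probability tending to one. Compare

- the alternative $\beta_{t,i}=a\zeta_tx_i$ with $\Sigma=I$, for which $\sigma_\tau^2\le2$;
- the null $\beta=0$ with $\Sigma=I+a^2\zeta\zeta^\top$.

The projections of the data on $\zeta$ are distributed as $ax+Z$ and $aZ'+Z$. The remaining components are independent standard normal in both cases. If the chi-square divergence between the two laws is at most $1/4$, then so is the total variation distance. Every test then has total error at least $3/4-o(1)$, so

$$\rho^*(G,d)\ge a^2/(4T). \tag{6}$$

The next lemma is a multivariate form of a standard bound; see [10].

**Lemma 3.** *Let $W,W'$ be fixed random vectors in $\mathbb R^m$, each the sum of a bounded vector and a Gaussian vector. Suppose their mixed moments of degree less than $k$ agree, where $k\ge2$. For small $a$, the chi-square divergence of the law of $aW+Z$ from that of $aW'+Z$ is at most $Ca^{2k}$.*

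*Proof:* Translate so that both means vanish. Let $\phi$ be the standard normal density. By Jensen's inequality, the density of $aW'+Z$ is at least $\phi\exp(-a^2\mathbb E\|W'\|^2/2)\ge\phi/2$. Expanding both densities, divided by $\phi$, in Hermite polynomials gives

$$\chi^2\le2\sum_{|\alpha|\ge k}a^{2|\alpha|}\frac{(\mathbb EW^\alpha-\mathbb EW'^\alpha)^2}{\alpha!}.$$

Both vectors are sub-Gaussian, so each fraction is at most $C^{|\alpha|}$. The sum is $O(a^{2k})$ for small $a$. ∎

If the data consist of at most $p$ independent blocks of finitely many such types, then $1+\chi^2\le\exp(Cpa^{2k})$. We may therefore take $a^2=cp^{-1/k}$.

### D. Lemma 4 and Its Proof

The following is a variant of the limited-independence constructions in [11, Sec. 4.9].

**Lemma 4.** *Let $\mu$ be a nondegenerate law on a finite set, and let $S$ be a set of symbols, each of mass at least $w$. For every $m\ge|S|\lceil k/w\rceil$, there is a $(k-1)$-wise independent vector of length $m$, with marginals $\mu$, that always contains every symbol of $S$.*

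*Proof:* Consider one symbol, of mass $\pi\ge w$, and let $m_0=\lceil k/w\rceil$. Let $b_j$ be the binomial probabilities with parameters $m_0$ and $\pi$, and set

$$b'_j=b_j-(-1)^j\binom kjb_0 .$$

For $j\le k$ we have $b_j/b_0\ge\binom{m_0}j\pi^j\ge\binom kj$. So $b'\ge0$, and $b'_0=0$. A $k$th difference annihilates polynomials of degree less than $k$, so $b'$ is a probability law with the same moments as $b$ in those degrees.

Draw $N$ from $b'$ and put the symbol in $N$ uniformly chosen positions out of $m_0$. Fill the other positions independently from $\mu$ conditioned to avoid the symbol. Given $N$, the probability of any pattern on $k-1$ positions is a polynomial in $N$ of degree less than $k$. Its expectation is thus the same as for binomial $N$, which is the iid case.

Finally, concatenate independent vectors of this kind, one for each symbol, and pad with iid entries. ∎

### E. Proof of Theorem 1

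*1) Upper bound:* The rate $p^{-1/(2s)}$ follows from Lemma 2 with $\lambda=\Delta/2$.

The rate $p^{-1/(2d)}$ holds on every graph for fixed $d$. Use Lemma 1 with $K=2d$ and no pairs. Let $f$ have degree at most $d$, vanish at all values of $x$, and satisfy $\|f\|=1$. Applying (4) to $f^2$ gives $1\le C\delta^{-d}p^{-1/2}$. We need this only for $d<s$, so the constant in the theorem does not depend on $d$.

*2) Lower bound:* By (3), it suffices to treat $\Delta\ge12r^2/w_r$. Let $m=r\lceil2r/w_r\rceil\le3r^2/w_r$.

Split the nodes into a sequence of blocks of size $m$, except that the last has size in $[m,2m)$. Join two nodes if they lie in the same block or in consecutive blocks. This *block chain* has maximum degree less than $4m\le\Delta$.

On the blocks, draw independent vectors from Lemma 4 with $\mu=\mu_r$, $k=2r$, and $S$ the set of all atoms. Every atom occurs in every block, so each level set of the resulting vector $x$ is connected. Thus $x$ is $r$-clustered, and $\|x\|^2/p\to1$ in probability.

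Each block has the moments of white noise in degrees less than $2r$. Lemma 3 and (6) give $\rho^*\ge cp^{-1/(2r)}$. ∎

### F. Proof of Theorem 2

Part 1 was proved in Appendix E. The same argument covers the complete graph, because adding edges only enlarges $H_1$.

For part 2, use the moment test with $K=2d$ and $F=E$. If the bound fails, there is a sequence of graphs and of alternatives as in Lemma 1 with $\delta^{(2d-1)/2}\sqrt p\to\infty$. By (4), the moments of degree less than $2d$ of the empirical law of $x$ converge to those of $Z$.

The $d\times d$ Hankel matrix of that law is then eventually nonsingular. So the law has exactly $d$ atoms, and each level set is a single cluster. The monic polynomial vanishing at the atoms is the degree $d$ orthogonal polynomial of the law, and its coefficients are continuous functions of these moments. Hence the atoms and their weights converge to those of $\mu_d$.

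Take an atom whose weight tends to $w_d$. Let $\ell$ be the polynomial of degree $d-1$ that equals $1$ there and $0$ at the other atoms. Its coefficients converge, and $\mathbb E\ell(Z)\to w_d$. Applying (4) to $\ell(y)\ell(z)$ shows that the corresponding cluster contains $w_d^2|E|+o(p)$ edges.

Being connected, the cluster contains at least $w_dp-o(p)$ edges. Since $|E|\le\Delta p/2$, this gives $\Delta\ge2/w_d$, a contradiction.

It remains to estimate $w_d$. Let $z$ be the second largest zero of $h_d$. By the Chebyshev–Markov–Stieltjes inequalities, the weight of the largest zero is at most $\mathbb P(Z>z)$. Also $z=(2-o(1))\sqrt d$ [14, Secs. 3.41 and 6.32]. Together with (3), this gives $\log(1/w_d)=(2+o(1))d$. ∎

### G. Proof of Theorem 3

Planar graphs have $|E|\le3p$, and the eight-neighbor grid has $|E|\le4p$. Since $\lambda_2=9/2$, Lemma 2 gives the upper bounds in parts 2 and 3. Four bounds remain.

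We will use the following consequence of Hölder's inequality and Hoeffding's lemma. If $N$ centered variables $\xi_j\in[-1,1]$ can be split into $D$ classes of independent variables, then

$$\mathbb E\exp\Big(\lambda\sum_j\xi_j\Big)\le\exp(D\lambda^2N/2). \tag{7}$$

*1) Lower bound for the eight-neighbor grid:* Let $\epsilon,\epsilon'$ be independent and uniform on the vectors in $\{\pm1\}^4$ whose entries have product $-1$. A *pattern* is the vector $\epsilon\otimes\epsilon'$ of length $16$, padded with independent fair signs to a prescribed length less than $32$.

A pattern has a symmetric law and identity covariance. Each of its first four consecutive quadruples contains both signs, and each sign is the majority in at least one of them.

Split the rows, and also the columns, into intervals with lengths in $[16,32)$. On each resulting rectangle set $x_{i,j}=y_iz_j$, using independent patterns throughout. Each rectangle then has the moments of white noise in degrees at most $3$.

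Within a rectangle, the runs of $y$ and $z$ form a checkerboard with at least two tiles in each direction. So each sign is connected through corners.

Now take two rectangles sharing a side, and fix a sign. Choose a quadruple on the first rectangle's side in which this sign is the majority. The facing quadruple contains a node of this sign. That node has at least two neighbors in the first quadruple, and one of them shares its sign.

Thus $x$ is $2$-clustered, and Lemma 3 with $k=4$ and (6) give $\rho^*\ge cp^{-1/4}$.

*2) Lower bound for a planar graph:* Take nodes $(j,l)$ with $0\le j<p/4$ and $l\in\mathbb Z_4$. Join $(j,l)$ to $(j,l+1)$, $(j+1,l)$ and $(j+1,l+1)$. Drawn as concentric rings, this graph is planar, with maximum degree $6$.

Mark one position $m_j$ in each ring as follows. Let $m_0,m_3,m_6,\dots$ be iid uniform. Between two of these, advance the mark by one per ring until it reaches the next prescribed value, and then hold it fixed. Each $m_j$ is uniform, and $m_{j+1}-m_j\in\{0,1\}$. With independent fair signs $\epsilon_j$, put $x_{j,l}=\epsilon_j$ if $l=m_j$ and $x_{j,l}=-\epsilon_j$ otherwise.

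Each sign is connected within each ring. The marked node of ring $j$ has one neighbor of each sign in ring $j+1$. Every node of ring $j+1$ has an unmarked neighbor in ring $j$. Hence both signs pass from each ring to the next, and $x$ is $2$-clustered.

Let $x'$ be an independent copy, with marks $m'_j$, and put $I_j=1\{m_j=m'_j\}$. The inner product of $x$ and $x'$ on ring $j$ is $4\epsilon_j\epsilon'_jI_j$. With $\omega=a^2/(1+a^2)$, formula (2) gives, for the laws of $ax+Z$ and $aZ'+Z$,

$$1+\chi^2=\mathbb E\prod_j\frac{e^{-4\omega^2/(1-\omega^2)}}{(1-\omega^2)^2}\cosh\frac{4\omega I_j}{1-\omega^2}\le e^{Cp\omega^4}\,\mathbb E\exp\Big\{8\omega^2\sum_j\big(I_j-\tfrac14\big)\Big\}.$$

The $I_j$ have mean $1/4$ and are independent within each residue class modulo $6$. By (7) the right side is at most $e^{Cp\omega^4}$. So we may take $a^2=cp^{-1/4}$ in (6).

*3) Lower bound for the four-neighbor grid:* Let $L=2000$. For $z\in L\mathbb Z^2$ put $\psi_z(y)=\min\{1,(2-\|y-z\|_\infty/L)_+\}$. At each point at most $16$ of these functions are nonzero, and at least one equals $1$. With $U_z$ iid uniform on $[0,2]$, define

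$$\varphi(i,j)=i/4+\sum_zU_z\psi_z(i,j).$$

Then $\varphi(i,j)$ is uniform modulo $2$, and $0\le\varphi-i/4\le32$. A step down a column increases $\varphi$ by between $0.2$ and $0.3$. A step along a row changes it by less than $0.05$.

Let the *level* of a node be $\lfloor\varphi\rfloor$, truncated to the range $[33,\lfloor n/4\rfloor-1]$. Each level $l$ meets every column in an interval containing a node with $\varphi\in[l+0.35,l+0.65]$. The row neighbors of that node have the same level. So each level is a connected band crossing any range of consecutive columns.

Set $x=1$ on the first column, $x=-1$ on the last, and $x=(-1)^{\text{level}}$ elsewhere. Then $x$ is $2$-clustered. All but $O(n)$ of its entries have mean zero, and entries in the same residue class modulo $4L$ are independent.

This time use $\Sigma=I$ under the null as well. By (7),

$$1+\chi^2=\mathbb Ee^{a^2\langle x,x'\rangle}\le\exp(Ca^2n+Ca^4p).$$

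Taking $a^2=c/n$ gives $\rho^*\ge cp^{-1/2}$.

*4) Upper bound for the four-neighbor grid:* Use Lemma 1 with $k=2$ and $K=4$. Take one set $F$ for each nonzero offset in $[-15,15]^2$, consisting of all pairs with that offset. Let $Q$ be a fixed quadratic form supported in a $16\times16$ window. By (4), and by (5) for nodes near the boundary,

$$\sum_{\text{translates in the grid}}Q(x)=p\{\mathbb EQ(Z)+O(\eta)\}. \tag{8}$$

Choose a rooted spanning tree in each cluster, and call their union the forest. An edge is *cut* if it joins two clusters. A unit square, or *cell*, is a *junction* if at least three of its sides are cut.

The duals of the cut edges form a plane multigraph of minimum degree at least two, whose faces correspond to the clusters. By Euler's formula, its degrees satisfy $\sum(\deg-2)\le2d$. So there are at most $2d$ junctions.

We define two kinds of nonnegative *defect*.

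- A non-forest edge $uv$ has defect $(x_u+x_v)^2$. Forest edges have defect zero. The total is $\sum_E(x_u+x_v)^2-4\sum_{i\text{ not a root}}x_i^2$, which is $O(\eta p)$ by (5) and (8).
- A cell that is not a junction has defect $2\sum_{\text{diagonals}}(x_u-x_v)^2-\sum_{\text{sides}}(x_u-x_v)^2$. This equals $2g^2$ if two opposite sides are cut and the two values differ by $g$, and is zero otherwise. The form has Gaussian mean zero, so the total is again $O(\eta p)$.

Consider a $16\times16$ window $W$ containing no root and no junction, and index its rows and columns by $1,\dots,16$. Let $D_W$ be its total defect and $M=\max_W|x|$. Define

$$Q_W=\sum_{b=1}^2\Big\{\Big(\sum_{l=0}^7(-1)^lx_{b+2l,1}\Big)^2+\Big(\sum_{l=0}^7(-1)^lx_{1,b+2l}\Big)^2\Big\},$$

whose Gaussian mean is $32$. We claim that

$$Q_W+50\cdot300^2D_W\ge50M^2. \tag{9}$$

We may assume $D_W<(M/300)^2$. Then $|x|$ changes by less than $M/300$ along each edge of $W$, so $|x|>0.9M$ throughout $W$. The ends of an edge therefore have equal signs exactly when it is a forest edge.

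A cell cannot have four equal signs, because the forest has no cycle. It cannot have alternating signs, because it is not a junction. It cannot have exactly two opposite sign-changing sides, because its defect would exceed $M^2$. So the four signs of every cell have product $-1$. It follows that

$$\operatorname{sign}x_{i,j}=(-1)^{ij}r_ic_j$$

for some signs $r_i$ and $c_j$.

Call an interior row $i$ a *turn* if $r_{i-1}=r_{i+1}$, and define turns among the columns similarly. The sequence $(-1)^ir_ir_{i+1}$ changes sign exactly at the turns.

Suppose there are turning rows of both parities. Then two successive turns have opposite parities, and hence a common value $\gamma$ of $r_ir_{i+1}$. Suppose also that there are turning columns of both parities. Then two of them have opposite parities and a common value $\gamma'$ of $c_jc_{j+1}$.

Among these, choose the row $i$ with $(-1)^i=-\gamma'$ and the column $j$ with $(-1)^j=-\gamma$. The sign of node $(i,j)$ times that of either vertical neighbor is $(-1)^j\gamma=-1$. For either horizontal neighbor it is $(-1)^i\gamma'=-1$. So this node lies on no forest edge and is a root, a contradiction.

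By symmetry we may thus assume that the rows of one parity contain no turn. Along the rows of the other parity, the signs in the first column alternate. One of the four sums in $Q_W$ then has absolute value at least $7.2M$, which proves (9).

Finally, bound $M^2$ below by the square of the corner entry $x_{1,1}$, and sum (9) over all windows with no root or junction. All but $O(\sqrt p)$ nodes occur as such corners, and each defect is counted at most $256$ times. By (5) and (8),

$$32p+O(\eta p)\ge50p-O(\eta p).$$

Hence $\eta\ge c$, and $\rho^*\le Cp^{-1/2}$. ∎

### H. Proof of Theorem 4

*1) Upper bound:* Choose $\kappa\le\Delta$ such that at least $p/\Delta$ nodes have degree $\kappa$. For each such node, number the node itself $0$ and its neighbors $1,\dots,\kappa$. For a polynomial $g$ in $U_0,Y_0,\dots,U_\kappa,Y_\kappa$, write $\langle g\rangle$ for its average over these neighborhoods.

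For each $\tau$, let $U$ be the average of the data before $\tau$ and let $Y=Y^\tau$. Put $\hat c=U^\top Y/p$ and $\hat v=\|Y\|^2/p$. Reject if

$$\big|\langle Y_lg-\hat c\,\partial_{U_l}g-\hat v\,\partial_{Y_l}g\rangle\big|>A/\sqrt p$$

for some $\tau$, some $1\le l\le\kappa$, and some monomial $g$ of degree less than $2\kappa$.

By the boundedness assumptions, every average involved is within $O_P(p^{-1/2})$ of its mean, uniformly over the parameters. Suppose the jump at $\tau$ is $\theta$, with $\theta=0$ under $H_0$. Put $c_1=\beta_1^\top\theta/p$ and $v_1=\|\theta\|^2/p$, and let $\bar g$ be the convolution of $g$ with the noise law. Gaussian integration by parts cancels the noise contributions to $\hat c$ and $\hat v$. So the statistic equals

$$\langle Y_l\bar g-c_1\partial_{U_l}\bar g-v_1\partial_{Y_l}\bar g\rangle+O_P(p^{-1/2}),$$

where the bracket is now evaluated at $(U,Y)=(\beta_1,\theta)$. It vanishes under $H_0$, so the level is at most $1/4$ for large $A$.

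Suppose an alternative is accepted with probability at least $1/4$. Then all these brackets are $O(p^{-1/2})$. The map $g\mapsto\bar g$ is a linear bijection on polynomials of degree less than $2\kappa$, with bounded inverse. So for every fixed such $g$, at $(\beta_1,\theta)$,

$$\langle Y_lg\rangle=\langle c_1\partial_{U_l}g+v_1\partial_{Y_l}g\rangle+O(p^{-1/2}). \tag{10}$$

For $b\in\{0,1\}$, let $f_b=\prod_{l=1}^\kappa(U_l+bY_l-U_0-bY_0)$. This vanishes unless the central node is a singleton cluster of $\beta_1+b\theta$. Hence $\langle f_bY_1\cdots Y_\kappa\rangle=O(d/p)=O(p^{-1/2})$.

Now apply (10) for $l=1,\dots,\kappa$ in turn. Each step removes $Y_l$ and replaces the $l$th factor of $f_b$ by $c_1+bv_1$. Therefore $(c_1+bv_1)^\kappa=O(p^{-1/2})$ for both values of $b$, and $v_1\le Cp^{-1/(2\kappa)}$. Since $\sigma_\tau^2\ge1/(BT)$, part 1 follows.

*2) Lower bound:* Since $r$ is odd, $0$ is an atom of $\mu_r$, and (3) gives $\mu_r(0)\ge1/(e\sqrt r)$. For large $L$, let $\nu$ be uniform on the $2r^2$ points

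$$S=\{lL+z:\ 0\le l<2r,\ z\text{ an atom of }\mu_r\}.$$

Let $\nu'$ give each point $lL$ the $\nu$-mean of its Lagrange polynomial for the nodes $0,L,\dots,(2r-1)L$. These masses tend to $1/(2r)$ as $L\to\infty$. For a large fixed $L$, therefore, $\nu'$ is a probability law with the same moments as $\nu$ in degrees less than $2r$.

Draw $g\sim\mu_r$. Then draw $b\sim\nu$ if $g=0$, and $b\sim\nu'$ otherwise. Both $b$ and $b+g$ lie in $S$. In degrees less than $2r$, the pair $(b,g)$ has the moments of $(b,Z)$ with $Z$ independent of $b$. Each symbol $(y,0)$ with $y\in S$ has mass at least $1/(2er^{5/2})$.

Apply Lemma 4 to these symbols with $k=2r$. It gives blocks of size $m=2r^2\lceil4er^{7/2}\rceil\le25r^{11/2}$, so the block chain of Appendix E has maximum degree less than $\Delta$. Fill its blocks independently. The vectors $b$ and $b+g$ both take every value of $S$ in every block, so both are $2r^2$-clustered. Also $\|g\|^2/p\to1$ in probability.

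With $\zeta_t=1\{t\ge\tau\}$, compare the alternative $\beta_t=a(b+\zeta_tg)$, $\Sigma=I$, with the null $\beta_t=ab$, $\Sigma=I+a^2\zeta\zeta^\top$. Both satisfy the boundedness assumptions for small $a$. On each block, Lemma 3 applies with

$$W=(b_i+\zeta_tg_i)_{t,i},\qquad W'=(b_i+\zeta_tZ'_i)_{t,i},\qquad k=2r.$$

Taking $a^2=cp^{-1/(2r)}$ and arguing as for (6) completes the proof. ∎

## References

[1] C. Xu and T. C. M. Lee, "Change point detection and node clustering for time series of graphs," *IEEE Transactions on Signal Processing*, vol. 70, 2022.

[2] F. Enikeeva and Z. Harchaoui, "High-dimensional change-point detection under sparse alternatives," *The Annals of Statistics*, vol. 47, 2019.

[3] H. Liu, C. Gao, and R. J. Samworth, "Minimax rates in sparse, high-dimensional change point detection," *The Annals of Statistics*, vol. 49, 2021.

[4] X. Wang, L. Zhou, J. Liu, and L. Feng, "High-dimensional change point analysis for temporally dependent data," arXiv:2607.20828, 2026.

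[5] E. Arias-Castro, E. J. Candès, and A. Durand, "Detection of an anomalous cluster in a network," *The Annals of Statistics*, vol. 39, 2011.

[6] J. Sharpnack, A. Rinaldo, and A. Singh, "Changepoint detection over graphs with the spectral scan statistic," in *International Conference on Artificial Intelligence and Statistics*, 2013.

[7] Y. Yu, O. H. Madrid Padilla, and A. Rinaldo, "Optimal partition recovery in general graphs," in *International Conference on Artificial Intelligence and Statistics*, 2022.

[8] O. H. Madrid Padilla, "Variance estimation in graphs with the fused lasso," arXiv:2207.12638, 2022.

[9] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," *The Annals of Statistics*, vol. 47, 2019.

[10] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *The Annals of Statistics*, vol. 48, 2020.

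[11] I. Benjamini, O. Gurel-Gurevich, and R. Peled, "On k-wise independent distributions and Boolean functions," arXiv:1201.3261, 2012.

[12] P. A. P. Moran, "Notes on continuous stochastic phenomena," *Biometrika*, vol. 37, 1950.

[13] G. Pete, "Corner percolation on $\mathbb Z^2$ and the square root of 17," *The Annals of Probability*, vol. 36, 2008.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
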